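# A Short Proof of the Approximation Scheme for Nonconvex Piecewise Linear Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the nonconvex piecewise linear knapsack problem, a demand must be covered at least cost by $N$ items. Each item supplies either nothing, at no cost, or an integer quantity from a given range, at a nonnegative, nondecreasing, possibly discontinuous piecewise linear cost. Kameshwaran and Narahari proved that the problem has a fully polynomial time approximation scheme using $O(L^3/\epsilon)$ arithmetic operations, where $L\ge N$ is the total number of linear segments. Most of their argument goes into a preliminary 2-approximation, which rests on convex envelopes and a linear programming relaxation. This paper gives a short, self-contained proof in which that stage is absent. A single loop runs the standard rounded dynamic program, using prefix sums of a sorted list of costs as its scales. For $0<\epsilon\le1$, it finds a $(1+\epsilon)$-approximate solution in $O(NL^2/\epsilon)$ arithmetic operations.

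**Keywords**

Piecewise linear knapsack problems, dynamic programming, cost scaling, fully polynomial time approximation schemes.

**Acronyms**

| | |
|---|---|
| DP | Dynamic Programming |
| LP | Linear Programming |
| PLKP | Piecewise Linear Knapsack Problem |
| FPTAS | Fully Polynomial Time Approximation Scheme |

## 1 Introduction

Many approximation schemes for knapsack problems follow the pattern set by Ibarra and Kim [7] and Lawler [11]: estimate the optimum, round the costs to a grid determined by the estimate, and solve the rounded problem by dynamic programming (DP). For the classical maximization problem, a greedy rule supplies the estimate. For minimization with divisible items, minimum quantities and nonconvex costs, obtaining the estimate can be the longest part of the argument.

### 1.1 Approximation Schemes for Nonlinear Knapsack Problems

The *nonconvex piecewise linear knapsack problem* (PLKP) models a buyer who splits an order among suppliers offering volume discounts. Kameshwaran and Narahari [8] gave a fully polynomial time approximation scheme (FPTAS) for it. With $N$ items and $L$ segments, their scheme takes $O(L^3+NL^2/\epsilon)$ operations, which they state as $O(L^3/\epsilon)$. They construct the convex envelopes of the costs, use them to solve a linear programming (LP) relaxation, and round its solution. Two nested deletion loops, a four-case analysis and a heap implementation then give a 2-approximation in $O(L^3)$ operations. Its value fixes the grid of the DP.

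Earlier, Kothari, Parkes and Suri [9] obtained an $O(N^3/\epsilon)$ scheme for bids with decreasing, piecewise constant unit prices and a constant number of pieces. They also begin with a 2-approximation. Both papers use the fact that only one item needs to be allocated away from its break points. Grobben, Moura and Yaman [3] recently used the same fact in an FPTAS for the case of one segment per item. Related approximation results exist for plant allocation [10] and supply scheduling [2, 12]. The general methods of [4, 6] handle monotone costs, with operation counts that depend on the magnitudes of the data.

There are also short standard arguments with weaker time bounds. One can discretize the entire cost range of every item, but the direct DP then takes order $N^3/\epsilon^2$ operations, even when a good estimate is given. Alternatively, one can avoid the estimate by trying every candidate for the most expensive element of the solution, as Pruhs and Woeginger [13] do. Applied directly to PLKP, this gives $O(NL)$ runs of a DP with $O(N^2/\epsilon)$ cost levels, or $O(N^3L^2/\epsilon)$ operations in all. Bentz and Le Bodic [1] speed up the method of [13] by bringing back a constant factor approximation.

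### 1.2 Contributions and Outline

This paper proves the existence of an FPTAS for PLKP, within the time bound of [8], by a different algorithm that needs no preliminary approximation. The proof uses no external results.

- Section 2 defines the problem and proves that all items but one can be restricted to a few quantities. This property is known from [8, 9].
- Section 3 gives the rounded DP. It is the usual multiple choice recursion with one item left out, as in [8, 9].
- Section 4 contains the simplification. The envelopes, the relaxation and the 2-approximation algorithm are replaced by one loop, whose invariant takes a few lines to verify (Proposition 3). A 2-approximation in $O(NL^2)$ operations follows as the case $\epsilon=1$. Section 5 concludes.

The loop borrows two familiar ideas. Letting a rounded DP improve its own bounds is standard; see Hassin [5]. Moving two indices monotonically, instead of trying all pairs, is the folklore *saddleback search*. The fact about prefix sums behind Proposition 3 is elementary, and no priority is claimed for it. The contribution is the proof obtained by combining these ingredients.

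## 2 The Nonconvex Piecewise Linear Knapsack Problem

An instance consists of a demand $B$ and items $j=1,\dots,N$. Item $j$ has $l_j\ge1$ segments, with break points
$$0\le \underline a_j=\tilde\delta_j^0\le\tilde\delta_j^1\le\dots\le\tilde\delta_j^{l_j}=\overline a_j .$$
Its cost function $Q_j$ is nondecreasing on $\{0\}\cup[\underline a_j,\overline a_j]$, satisfies $Q_j(0)=0$, and is affine on each open segment $(\tilde\delta_j^{s-1},\tilde\delta_j^s)$. Jumps at break points are allowed, as is a fixed charge for using the item. The input lists the break points, the costs at those points, and the affine pieces. All data are rational.

Let $D_j$ consist of $0$ and the integers in $[\underline a_j,\overline a_j]$. The problem is
$$\text{(PLKP)}:\qquad Z^*=\min\Big\{\sum_j Q_j(q_j)\;:\;\sum_j q_j\ge B,\ \ q_j\in D_j\text{ for all }j\Big\}.$$
We assume that $\sum_j\max D_j\ge B$, since otherwise the instance is infeasible. Put $L=\sum_j l_j$. As in [8], running time counts arithmetic operations, including comparisons and rounding to an integer.

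### 2.1 Structure of an Optimal Allocation

Call $e\in D_j$ a *corner* of item $j$ if $e=0$ or if $e$ is at distance at most $1$ from a break point of $Q_j$. Let $E_j$ be the set of these corners, and let $m=\sum_j|E_j|$. Since $|E_j|\le 3l_j+4$, we have $m\le 7L$.

**Proposition 1** *There are an optimal allocation $q^*$ and an item $i^*$ such that $q_j^*\in E_j$ for all $j\ne i^*$.*

**Proof:** Let $q^*$ be the lexicographically largest optimal allocation. If $q_j^*\notin E_j$, then $q_j^*-1$, $q_j^*$ and $q_j^*+1$ lie in one open segment of $Q_j$. Suppose that this happens for two items $g<h$. Moving one unit from $h$ to $g$ preserves feasibility, and so does moving one unit from $g$ to $h$. The two changes in cost add up to zero and neither is negative, so both are zero. The first move therefore gives a lexicographically larger optimal allocation, a contradiction. ■

Fix such a pair $q^*,i^*$ for the analysis, and let
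$$R=\sum_{j\ne i^*}Q_j(q_j^*),\qquad\text{so that}\qquad 0\le R\le R+Q_{i^*}(q^*_{i^*})=Z^*. \tag{1}$$
The algorithms below know neither $i^*$ nor $R$.

## 3 An Algorithm based on Dynamic Programming

Fix a rational $\epsilon\in(0,1]$. The following routine takes an item $i$ and a scale $S\ge0$. It places the other items at corners and lets item $i$ cover the remaining demand.

**Algorithm 1** `ROUND_DP`$(i,S)$*: Rounded DP with one free item.*

1. Set $K=\epsilon S/(4N)$ and $T=\lfloor 5N/\epsilon\rfloor$. For $j\neq i$ and $e\in E_j$, let $p_j(e)$ be the least integer $p\ge0$ with $pK\ge Q_j(e)$. If there is none, which can happen only when $S=0$, set $p_j(e)=\infty$.
2. For each $t=0,\dots,T$, choose corners $y_j^t\in E_j$ for $j\ne i$ that maximize $\sum_{j\ne i}y_j^t$ subject to $\sum_{j\ne i}p_j(y_j^t)\le t$.
3. Complete each $y^t$ by giving item $i$ the least quantity in $D_i$ for which the demand is met. Discard $y^t$ if there is no such quantity.
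4. Return the completed allocation of least true cost, together with that cost $z$. If all were discarded, return $z=\infty$.

**Proposition 2** *Algorithm 1 takes $O(NL/\epsilon)$ operations and returns $z\ge Z^*$. If $i=i^*$ and $S\ge R$, then*
$$z\le Z^*+\epsilon S/4. \tag{2}$$

**Proof:** For Step 2, put $V_0(t)=0$ and $V_i(t)=V_{i-1}(t)$, and for $j\ne i$ put
$$V_j(t)=\max\{V_{j-1}(t-p_j(e))+e\;:\;e\in E_j,\ p_j(e)\le t\}.$$
The choice $e=0$ is always available. By induction, $V_j(t)$ is the largest quantity obtainable from corners of the items $\{1,\dots,j\}\setminus\{i\}$ at rounded cost at most $t$. Filling the table takes $O(mT)$ operations. Tracing back, completing and pricing one $y^t$ takes $O(L)$ operations. The total is $O(LT)=O(NL/\epsilon)$. Every completed allocation is feasible, so $z\ge Z^*$.

Now let $i=i^*$ and $S\ge R$, and put $t=\sum_{j\ne i}p_j(q_j^*)$. If $S=0$, then $R=0$ and $t=0$. If $S>0$, then
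$$t\le R/K+N\le 4N/\epsilon+N\le 5N/\epsilon.$$
In both cases, $t\le T$ and $Kt\le R+NK$. The corners $(q_j^*)_{j\ne i}$ are a candidate in Step 2 for this $t$. Hence
$$\sum_{j\ne i}y_j^t\ge\sum_{j\ne i}q_j^*
\qquad\text{and}\qquad
\sum_{j\ne i}Q_j(y_j^t)\le Kt\le R+\epsilon S/4 .$$
By the first inequality, Step 3 completes $y^t$ with a quantity at most $q_i^*$, which costs at most $Q_i(q_i^*)$. Adding this to the second inequality and using (1) gives (2). ■

## 4 Approximation Algorithms

### 4.1 A Fully Polynomial Time Approximation Scheme

**Definition 1 (FPTAS)** *An FPTAS takes an instance and an accuracy $\epsilon\in(0,1]$ and returns a feasible allocation of cost at most $(1+\epsilon)Z^*$, in time polynomial in the input length and $1/\epsilon$.*

By Proposition 2, it suffices to call Algorithm 1 on item $i^*$ with a scale that is at least $R$ and at most twice the cost returned. We start with the sum of all corner costs. Whenever the scale exceeds twice the cost returned, we drop its largest summand. Otherwise we move to the next item, keeping the scale.

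**Algorithm 2** `PREFIX_FPTAS`*: FPTAS for* PLKP.

1. (Initialize) Sort the $m$ numbers $Q_j(e)$, one for each item $j$ and each $e\in E_j$, as $c_1\le\dots\le c_m$. Put $S_k=c_1+\dots+c_k$, with $S_0=0$. Set $i=1$ and $k=m$.
2. **while** $i\le N$ **do**:

   2.1. Run `ROUND_DP`$(i,S_k)$, and let $z$ be the cost returned.

   2.2. **if** $S_k>2z$ **then** $k\leftarrow k-1$ **else** $i\leftarrow i+1$.
3. Return the cheapest allocation found.

Decreasing $k$ changes only the scale. The sets $E_j$ stay the same in every call.

**Proposition 3** *Throughout Algorithm 2, $k\ge0$ and $S_k\ge R$.*

**Proof:** By Proposition 1, $R$ is the sum of a sublist of the nonnegative numbers $c_1,\dots,c_m$. Thus $S_m\ge R$. The index $k$ is decreased only when $S_k>2z\ge 2R\ge0$, which forces $k\ge1$. If $c_k\le R$, then $S_{k-1}=S_k-c_k>R$. If $c_k>R$, then the sublist contains none of $c_k,\dots,c_m$, so again $S_{k-1}\ge R$. ■

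**Theorem 1** *For every feasible instance of* PLKP *as defined in Section 2 and every rational $\epsilon\in(0,1]$, Algorithm 2 returns a feasible allocation of cost at most $(1+\epsilon)Z^*$. It uses $O(NL^2/\epsilon)$ arithmetic operations, and hence $O(L^3/\epsilon)$. It is an FPTAS for* PLKP.

**Proof:** Each iteration decreases $k$ or increases $i$, so there are at most $m+N\le 8L$ iterations. Each takes $O(NL/\epsilon)$ operations by Proposition 2, and Step 1 takes $O(L^2)$. This gives the operation count. The numbers involved are admissible quantities, their costs, sums of $O(L)$ such numbers, and values formed from these and the input by a constant number of operations. Their bit lengths are therefore polynomial.

Consider the iteration in which $i$ increases from $i^*$ to $i^*+1$. There $S_k\ge R$ by Proposition 3, so (2) applies and $z$ is finite. Also $S_k\le 2z$ by Step 2.2. Therefore
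$$z\le Z^*+\frac{\epsilon S_k}{4}\le Z^*+\frac{\epsilon z}{2}.$$
Since $\epsilon\le 1$, this gives
$$z\le \frac{Z^*}{1-\epsilon/2}\le(1+\epsilon)Z^* .$$
The allocation returned costs at most $z$. ■

### 4.2 A 2-Approximation Algorithm and Divisible Quantities

Taking $\epsilon=1$ recovers the other approximation bound of [8], a factor of 2 in $O(L^3)$ operations. The same run serves for any requested $\epsilon>1$.

**Corollary 1** PLKP *has a 2-approximation algorithm using $O(NL^2)$ arithmetic operations.*

The mixed integer formulations in [8] use continuous quantities. The proof covers this reading of the problem too, under a condition that ensures that the minimum is attained.

**Proposition 4** *Theorem 1 also holds with $D_j=\{0\}\cup[\underline a_j,\overline a_j]$, provided that each $Q_j$ is lower semicontinuous and $E_j$ is taken to consist of $0$ and the break points of $Q_j$.*

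**Proof:** See Appendix.

## 5 Conclusions

An FPTAS for PLKP with the time bound of [8] follows from an exchange argument, the standard rounded DP, and an invariant about prefix sums. The scale needs to bound only the cost of the items placed at corners. That cost is a subset sum of $O(L)$ known numbers, so their prefix sums provide enough scales. Since the scale is never reset between items, the numbers of items and scales add instead of multiplying. No attempt was made to minimize the running time further, and the practical speed of the algorithm was not tested.

## Appendix

### Proof of Proposition 4

**Proof:** The feasible set is nonempty and compact, and the objective is lower semicontinuous. The optimal allocations thus form a nonempty compact set. Maximizing the coordinates in turn gives a lexicographically largest one. A quantity outside $E_j$ lies in an open segment, so the proof of Proposition 1 applies with a sufficiently small positive amount in place of one unit. Since $D_i$ is closed, the least quantity in Step 3 of Algorithm 1 exists whenever some quantity meets the demand. We still have $m\le7L$, and no other step uses the integrality of the quantities. ■
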